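# What a Root Row Is Worth in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A speculative decoder can compute the target's next-token distribution at the root before it chooses a draft tree. We ask what this root row is worth over a whole run and which tree uses it best. For models with fading memory, we determine the tokens emitted per round up to $o(1)$ as the node budget $B$ grows. Ranking with the row multiplies the effective budget by the exponential of a KL divergence. Drawing from it first multiplies the budget by the exponential of a cross-entropy. For calibrated drafters, we also determine the optimal rate among all selection rules. After a root draw, the optimal rule values a node by its probability times the expected entropy *one token later*. Keeping the most probable nodes is optimal only when that entropy is constant, and it can waste an arbitrarily large factor of the budget. At a fixed budget, ranking with the exact row can even slow a run, by a worst-case factor of $(1+o(1))\log B/\log\log B$.

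## 1 Introduction

Autoregressive generation needs one serial model evaluation for each token. Speculative decoding reduces this count by checking many drafted tokens in one target pass (Leviathan et al., 2023; Chen et al., 2023), often arranged as a tree (Miao et al., 2024; Li et al., 2024). Lee et al. (2026) improve the tree with a separate pass that returns the target distribution at the current context, the *root row*. Their *root selection* ranks candidates with this row. Their *root-draw selection* samples the first token from it and spends the whole budget below that token. They measure gains for both rules. For example, draft ranking needs 82 to 130 nodes to match root selection with 59.

We ask what determines this exchange rate between a row and tree nodes, and whether these rules obtain the full value of the row. Known rates for dependent text do not answer the question. They have error $o(\log B)$, and a root row turns out to be worth a constant number of tokens per round.

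We compute that constant. A large tree divides its nodes among first tokens in proportion to their scores, so a better first factor acts as a budget multiplier on the branch that the target takes. The resulting formula covers both rules. It also shows that drawing before allocation beats pruning a preselected tree of equal mean size, unless the drafter is uniform.

We then optimize over all rules. With a calibrated drafter, both rules above maximize expected acceptance in every round, given their information. They are nevertheless suboptimal over a run, except in a degenerate case. The tree decides where the round ends, and hence which row the next separate pass computes. An optimal tree leaves uncertain tokens to that pass.

Finally, we consider a fixed budget and arbitrary calibrated models. Root-draw selection never needs more rounds than draft ranking. Root selection can need more, and we determine the worst ratio including its leading constant.

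## 2 Related Work

**Target information and tree selection.** EAGLE-2 ranks nodes by draft path probability (Li et al., 2024), and PEARL verifies the first token during drafting (Liu et al., 2024). Lee et al. (2026) compare root selection, root-draw selection and PEARL-style pruning experimentally. Their theorems concern whether verification has already scored the next root. Zhao and Cai (2026) show that maximizing acceptance in each round can be suboptimal for semi-autoregressive drafters.

**Rates for draft trees.** Pankratov and Alistarh (2025) obtain logarithmic rates for independent, identically distributed rows. Pan (2026) proves the rate $\log B/C+o(\log B)$ for draft ranking on dependent text, where $C$ is the cross-entropy rate. Pan also finds the constant term when neither model depends on the context. Theorem 1 extends that constant to unbounded memory, whole runs and root information. Theorem 2 optimizes it over all selection rules.

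**Parsing, gambling and layout.** Exhaustive traversal parses text as a Tunstall code does, and renewal analysis of such codes is classical (see Janson, 2012). For finite-state sources, state-weighted trees and the accounting of entropy per phrase are due to Savari and Gallager (1997) and Savari (1999). The finite-state case of Theorem 2 without a root row overlaps with that work. The effect of root information on the optimal tree is, to our knowledge, new. The logarithmic value of side information under proportional allocation is the idea of Kelly (1956). Our slowdown example adapts the escape paths of Alstrup et al. (2002), who place the approximation ratio of greedy tree layout between $\Omega(\log B/\log\log B)$ and $O(\log B)$.

## 3 Setting and Gain Criterion

The vocabulary $\mathcal V$ is finite, with at least two tokens. We pad prompts on the left, so contexts $c$ are left-infinite sequences and form a compact space. Logarithms are natural.

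In each round the decoder chooses a trie $T$ with root $\epsilon$ and at most $B$ other nodes. One pass scores $T$. Exhaustive traversal then emits the shortest prefix of the target stream $X_1,X_2,\ldots$ that lies outside $T$.

The drafter has rows $q(\cdot\mid c)$. Target rows $p(\cdot\mid c)$ at different addresses are independent random vectors. The law of a row depends weakly continuously on $c$ and has mean $m(\cdot\mid c)$. A fixed target is the case $p=m$, and random point masses model greedy decoding. The drafter is *calibrated* if $q=m$. Exhaustive traversal leaves the next root and all its extensions unscored, so given the history the remaining stream follows $m$.

**Assumption 1.** The rows $q$ and $m$ are positive and satisfy the following conditions.

1. *Fading memory.* Let $v_k$ be the supremum of the change in $\log q(x\mid c)$ or $\log m(x\mid c)$ between contexts sharing their last $k$ tokens. Then $\sum_kv_k<\infty$.
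2. *No lattice.* The numbers $-\log q(u\mid\cdots uuu)$, over nonempty words $u$, do not all lie in $d\mathbb Z$ for any $d>0$.

The first condition allows every finite window as well as unbounded memory. The second holds once two of these numbers have an irrational ratio.

Write
$$
\ell(c,x)=-\log q(x\mid c),\qquad h(c)=\sum_xm(x\mid c)\ell(c,x),\qquad P\varphi(c)=\sum_xm(x\mid c)\varphi(cx).
$$
The context chain has a unique stationary law $\pi$ (Appendix A.1). Let $C=\pi(h)$ be the cross-entropy rate. Let $H$ be the drafter's entropy rate, which is the value of $C$ when $m$ is replaced by $q$. With $c\sim\pi$ and $X\sim m(\cdot\mid c)$, define
$$
\rho=\frac{\mathbb E[\ell(c,X)^2]}{2C},\qquad \nu(\varphi)=\frac{\mathbb E[\ell(c,X)\varphi(cX)]}{C}.
$$
The law $\nu$ weights a context by the surprisal of its last token.

Before selection, the decoder receives a distribution $r$ on $\mathcal V$, its *first factor*. Given the history, the law of $(r,X_1)$ depends only on $c$. Given also $(r,X_1)$, later tokens follow $m$. We require $\sup_c\mathbb E_c[\log^2r(X_1)]<\infty$ and continuity of
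$$
i(c)=\mathbb E_c\log\frac{r(X_1)}{q(X_1\mid c)}.
$$
The factor is *calibrated* if it is the conditional law of $X_1$ given $r$ and the history.

*Probability ranking* keeps the $B$ nonempty strings with the highest scores
$$
w(xu)=r(x)\,q(u\mid cx).
$$
Ties are broken by length and then lexicographically. Draft, root and root-draw selection use $r=q(\cdot\mid c)$, $r=p(\cdot\mid c)$ and $r=\delta_{X_1}$, respectively. All three meet the requirements above, and all three factors are calibrated when $q=m$.

**Definition 1 (Gain).** Let $n_k$ be the number of tokens emitted in $k$ rounds. A rule has *gain* $G$ if the lower and upper limits of $\mathbb E[n_k]/k$ as $k\to\infty$ both equal
$$
\frac{\log(BH)+\rho+G}{C}+o(1)\qquad(B\to\infty). \tag{1}
$$

Draft selection will have gain zero. A gain $G$ is therefore worth a factor $e^G$ in nodes, or $G/C$ tokens per round.

## 4 Root Rows and Tree Selection

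### 4.1 The exchange rate between rows and nodes

A PEARL-style decoder preselects a tree by draft ranking and then draws the first token. It verifies that token's branch, or the token alone if the branch is absent. For this decoder we let $B$ in (1) denote the mean number of verified non-root nodes.

**Theorem 1 (Value of a first factor).** *Under Assumption 1, probability ranking has gain $\nu(i)$. In particular, with $c\sim\nu$, $X\sim m(\cdot\mid c)$ and $Z=q(X\mid c)$, the gains are as follows, together with that of PEARL-style pruning.*

| Rule | Gain |
|---|---|
| Draft selection | $0$ |
| Root selection | $\mathbb E\,\mathrm{KL}\big(p(\cdot\mid c)\,\Vert\,q(\cdot\mid c)\big)$ |
| Root-draw selection | $-\mathbb E\log Z$ |
| PEARL-style pruning at equal mean size | $-\log\mathbb EZ$ |

Branch $x$ receives about $r(x)B$ nodes. A branch with $b$ nodes consumes about $\log(bH)+\rho$ of draft surprisal before the stream leaves it. Rounds tend to end on surprising tokens, so their roots follow $\nu$ rather than $\pi$. Appendix A.2 gives the proof.

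**Drawing before allocation.** At equal mean size, root-draw selection beats pruning by the node factor
$$
\frac{\mathbb EZ}{\exp(\mathbb E\log Z)}.
$$
This ratio of an arithmetic to a geometric mean exceeds one unless $Z$ is constant. Since $\nu$ has full support, that happens only when every draft row is uniform. No calibration is needed.

### 4.2 The best use of a root row

Now let the drafter and the first factor be calibrated. Then $C=H$, and $h(c)$ is the entropy of the draft row. The expected acceptance of $T$ given $r$ is $\sum_{u\in T\setminus\{\epsilon\}}w(u)$, which probability ranking maximizes.

Define
$$
g=h-i+Pi. \tag{2}
$$
Since $0\le i\le h$, we have $g\ge0$, and stationarity gives $\pi(g)=H$. *Information selection* chooses a trie with at most $B$ non-root nodes that maximizes
$$
\sum_{u\in T\setminus\{\epsilon\}}w(u)\,g(cu). \tag{3}
$$

Call a continuous weight $\gamma>0$ *admissible* if $\pi(\gamma)=H$ and $q(x\mid c)\gamma(cx)\le\gamma(c)$ for all $c,x$. Ranking by $w(u)\gamma(cu)$ then yields a trie. Put
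$$
\Psi(\gamma)=\frac1H\,\pi\!\left(g\log\frac\gamma H\right),\qquad 0\log0=0.
$$

**Theorem 2 (Optimal selection over a run).** *Suppose Assumption 1 holds and the drafter and first factor are calibrated. There is a constant $\Delta$ with the following properties.*

1. *Information selection has gain $\nu(i)+\Delta$. With this gain, (1) bounds $\limsup_k\mathbb E[n_k]/k$ for every decoder that chooses its tries from the history, $r$ and independent randomness.*
2. *For admissible $\gamma$, ranking by $w(u)\gamma(cu)$ has gain $\nu(i)+\Psi(\gamma)$.*
3. *We have $0\le\Delta\le\Psi(g)$, and $\Delta=\Psi(g)$ when $g$ is admissible. Moreover, $\Delta=0$ if and only if $g$ is constant.*

To see where (2) comes from, suppose the stream reaches a node at context $c$. If the node is outside the tree, the round ends and the next first factor supplies $i(c)$ nats. If the node is a leaf, verification resolves $h(c)$ nats and the next first factor supplies $Pi(c)$. The difference is $g(c)$.

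The main step is to show that, at large budgets, $i(c)$ captures the entire advantage of starting a round at $c$. We put a price on nodes, and the resulting optimality equation becomes a renewal equation. Appendix A.3 gives the proof.

**The root draw shifts the weight by one token.** Without a root row, $i=0$ and $g=h$, so a node is weighted by its own entropy. With a root draw, $i=h$ and
$$
g=Ph.
$$
The node's own entropy drops out, because the separate pass would resolve that token anyway.

**Evaluation at shared contexts.** Information selection never has higher expected acceptance than probability ranking at the same context. When $g$ is not constant, it is still strictly faster over a run at all large budgets. A comparison at shared contexts cannot detect this improvement.

### 4.3 A fixed budget

Theorem 1 fixes the models and lets the budget grow. In the other order, the row can hurt. Let $N_{\rm draft}$, $N_{\rm root}$ and $N_{\rm draw}$ count the rounds needed to emit at least $n$ tokens of a common stream.

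**Theorem 3 (Ranking and drawing at a fixed budget).** *Consider all calibrated drafters, without Assumption 1. Almost surely,*
$$
N_{\rm draw}\le N_{\rm draft}\le2N_{\rm draw}.
$$
*In contrast, with the supremum over vocabularies, models and $n$,*
$$
\sup\frac{\mathbb EN_{\rm root}}{\mathbb EN_{\rm draft}}=(1+o(1))\frac{\log B}{\log\log B}.
$$

The root row can reveal an unlikely token followed by a long predictable string. Root selection spends its whole budget there. This raises expected acceptance, but most rounds then emit a single token. Appendix A.4 gives the example and the matching bound.

## 5 Examples

Let a calibrated drafter on $\{a,b\}$ depend only on the last token, with $q(b\mid a)=\alpha$ and $q(a\mid b)=\beta$.

**Sizes of the gains.** Take $\alpha=0.02$ and $\beta=0.2$. Assumption 1 holds because $\log(50/49)/\log(5/4)$ is irrational. Here $\pi=(10/11,1/11)$, $h\approx(0.0980,0.5004)$, $H\approx0.1346$ and $\nu\approx(0.351,0.649)$. Both $h$ and $Ph\approx(0.1061,0.4199)$ are admissible. Theorems 1 and 2 give these large-budget values relative to draft selection.

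| Rule | Gain | Node factor | Extra tokens per round |
|---|---|---|---|
| Information selection, no row | 0.234 | 1.26 | 1.74 |
| PEARL-style pruning, equal mean size | 0.250 | 1.28 | 1.86 |
| Root-draw selection | 0.359 | 1.43 | 2.67 |
| Information selection after the draw | 0.511 | 1.67 | 3.80 |

**Unbounded waste.** Let $\alpha=\beta^2$ and $L=\log(1/\beta)$, and let $\beta\to0$ through values satisfying Assumption 1. After a root draw,
$$
g(a)\sim2\beta^2L,\qquad g(b)\sim\beta L,\qquad \pi(b)\sim\beta,\qquad H\sim3\beta^2L.
$$
Thus $g$ is admissible for small $\beta$, and $\Delta\sim L/3$. The node factor $e^\Delta$ that root-draw selection loses is unbounded.

**The shift can reverse a ranking's effect.** Take $\alpha=1/2$ and $\beta=3/4$. Assumption 1 holds because $\log(8/3)/\log2$ is irrational. The weight $h$ is admissible and nonconstant, so without a root row it is optimal and strictly beats probability ranking. After a root draw, $g=Ph=H-(h-H)/4$, and
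$$
\Psi(h)=\pi\!\left(\log\frac hH\right)-\frac1{4H}\,\pi\!\left((h-H)\log\frac hH\right)<0.
$$
The same weight is now strictly worse than probability ranking.

## 6 Conclusion

At large budgets, a root row is worth an explicit factor in tree nodes. It also changes which nodes are worth scoring: after a root draw, the optimal weight is the expected entropy of the following row. At a fixed budget, drawing from the row never adds rounds, while ranking with it can multiply them by about $\log B/\log\log B$.

## Limitations

We count rounds under exhaustive traversal and do not charge for drafting or the root pass. Trees may use any strings, whereas deployed drafters have bounded pools and depths. Theorems 1 and 2 give no convergence rate, and we have not tested them on language models. The optimality result needs calibration and independent target rows. We give $\Delta$ in closed form when $g$ is admissible, and otherwise as a renewal integral. Computing $Ph$ requires draft rows one token beyond the candidates.

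## A Proofs and Scope

Write $S_c(u)=-\log q(u\mid c)$, $c_n=cX_{1:n}$ and $S_n=S_c(X_{1:n})$. For a finite prefix-closed set $T$, possibly empty, let $e(T)$ be the shortest prefix of the stream outside $T$. Under Assumption 1, $0<\ell_-\le\ell\le\ell_+<\infty$. The letter $K$ denotes a constant that may change between uses.

### A.1 A renewal lemma

Results of this type are due to Kesten (1974) and Lalley (1989). We prove the version we need by the compactness method of Feller (1971).

**Lemma 1.** *Under Assumption 1, $\pi$ is unique and has full support, and $S_n/n\to C$ almost surely. Let $z(c,y)$ be Borel, zero for $y<-K$, bounded in absolute value by $Ke^{-y}$, and continuous almost everywhere for $\pi\otimes\mathrm{Leb}$. Then, uniformly in $c$ as $t\to\infty$,*
$$
Uz(c,t):=\sum_um(u\mid c)\,z(cu,t-S_c(u))\longrightarrow\frac1C\iint z\,dy\,d\pi .
$$

*Proof.* First let $z$ be continuous with compact support, and put $f=Uz$.

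*Compactness.* An interval $I$ contains at most $1+|I|/\ell_-$ of the values $S_n$, so $f$ is bounded. Suppose $c$ and $c'$ share their last $k$ tokens. For every $u$, replacing $c$ by $c'$ changes $\log m(u\mid c)$ and $S_c(u)$ by at most $\sum_{j\ge k}v_j$. With the interval bound and the uniform continuity of $z$, this shows that $f$ is uniformly continuous. It satisfies
$$
f(c,t)=z(c,t)+\sum_xm(x\mid c)f(cx,t-\ell(c,x)). \tag{4}
$$
By the Arzelà–Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence along which $f(c,t_j+y)\to\phi(c,y)$ locally uniformly. The limit is bounded, uniformly continuous and satisfies (4) with $z=0$.

*The limit is constant.* Fix a nonempty word $u$ and let $\tau=-\log q(u\mid\cdots uuu)$. The bounded martingales
$$
Y_n=\phi(c_n,y-S_n),\qquad Y'_n=\phi(c_n,y+\tau-S_n)
$$
converge almost surely. Since $m$ is bounded below, there are almost surely times $s_j\to\infty$ at which the context ends in $u^j$ and the next tokens spell $u$. The contexts at times $s_j$ and $s_j+|u|$ both tend to $\cdots uuu$, and $S_{s_j+|u|}-S_{s_j}\to\tau$. Hence $Y'_{s_j+|u|}-Y_{s_j}\to0$. The martingales have the same limit, and taking expectations gives $\phi(c,y)=\phi(c,y+\tau)$.

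The periods of $\phi$ form a closed subgroup of $\mathbb R$. By the non-lattice condition, this subgroup is $\mathbb R$. Thus $\phi$ depends only on $c$ and satisfies $\phi=P\phi$. If its maximum is attained at $c^*$, it is attained at every $c^*u$. These contexts are dense, so $\phi$ is constant.

*The value of the limit.* A stationary law $\pi$ exists by compactness. It has full support because $m>0$. Integrate (4) against $\pi$ and over $(-\infty,t_j]$. For large $j$, stationarity gives
$$
\iint z\,dy\,d\pi=\int\sum_xm(x\mid c)\int_{t_j-\ell(c,x)}^{t_j}f(cx,y)\,dy\,\pi(dc).
$$
The right side tends to $C\phi$. This identifies every subsequential limit and proves the claim for such $z$. Since $Uz$ does not involve $\pi$, the measure $\pi/\pi(h)$ is the same for all stationary laws. Hence $\pi$ is unique.

*Extensions.* Along any sequence of starting contexts and levels $t\to\infty$, we have proved vague convergence of the measures $z\mapsto Uz(c,t)$. The portmanteau theorem extends it to bounded, compactly supported functions that are continuous almost everywhere. The region $y>L$ contributes $O(e^{-L})$ uniformly, which gives the stated class.

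Finally, for a Feller chain on a compact space with a unique stationary law, time averages of continuous functions converge almost surely to their stationary means, from every start (Breiman, 1960). The increment $S_n-S_{n-1}$ is a continuous function of $c_n$, so $S_n/n\to C$. ∎

Since $k\le n_k\le k(B+1)$, bounded convergence gives, for every decoder and fixed $B$,
$$
\mathbb E[S_{n_k}]=C\,\mathbb E[n_k]+o(k). \tag{5}
$$
It therefore suffices to compute the draft surprisal $\sigma$ of the string emitted in a round.

### A.2 Proof of Theorem 1

*Threshold trees.* Let $D_c(t)=\{u:S_c(u)\le t\}$ and $e=e(D_c(t))$. For continuous $\varphi$, uniformly in $c$,
$$
|D_c(t)|\sim\frac{e^t}H,\qquad \mathbb ES_c(e)=t+\rho+o(1),\qquad \mathbb E\varphi(ce)=\nu(\varphi)+o(1). \tag{6}
$$
The first statement is Lemma 1 with $q$ in place of $m$ and $z=e^{-y}\mathbf 1\{y\ge0\}$. The other two use
$$
z=\mathbf 1\{y\ge0\}\sum_xm(x\mid c)(\ell(c,x)-y)_+,\qquad z=\sum_xm(x\mid c)\varphi(cx)\mathbf 1\{0\le y<\ell(c,x)\}.
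$$

*Trees of a given size.* A *top set* of size $b$ consists of the $b$ most probable strings under $q(\cdot\mid c)$, counting $\epsilon$. Fix $\eta>0$. For large $b$, it lies between $D_c(\log(bH)-\eta)$ and $D_c(\log(bH)+\eta)$. The exits from these two sets differ only if some $S_n$ lies between the thresholds. By Lemma 1, this has probability at most $2\eta/C+o(1)$.

Letting $\eta\to0$ shows that the exit context of a top set converges in law to $\nu$. By monotonicity, its expected exit surprisal satisfies
$$
W_c(b)=\log(bH)+\rho+o(1). \tag{7}
$$
Both statements are uniform in $c$. Also $|W_c(b)-\log(b+1)|\le K$ for all $b\ge0$.

*Proportional allocation.* Under probability ranking, branch $x$ is a top set at $cx$. Let $b_x$ be its size and $\lambda>0$ the smallest score kept. The branch contains all its strings with score above $\lambda$ and none with score below $\lambda$. By (6), for each $\eta>0$,
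$$
\left|b_x-\frac{r(x)}{\lambda H}\right|\le\eta\,\frac{r(x)}{\lambda H}+K_\eta .
$$
Sum over $x$ and use $\sum_xb_x=B$ to eliminate $\lambda$. After renaming the constants,
$$
|b_x-r(x)B|\le\eta\,r(x)B+K_\eta, \tag{8}
$$
uniformly in $c$ and $r$.

*One round.* By (7) and (8),
$$
W_{cx}(b_x)-\log(r(x)BH)-\rho\longrightarrow0
$$
uniformly on $r(x)\ge\delta$, for every $\delta>0$. Since $r(x)B/K\le b_x+1\le2B$, this difference is always at most $K+|\log r(x)|$ in absolute value. The second-moment condition therefore lets us average over $(r,X_1)$, uniformly in $c$. Adding the first token's surprisal gives
$$
\mathbb E[\sigma\mid\text{history}]=\log(BH)+\rho+i(c)+o(1).
$$
Moreover $b_{X_1}\to\infty$ in probability, uniformly in $c$. The next root $c'$ thus satisfies $\mathbb E[\varphi(c')\mid\text{history}]=\nu(\varphi)+o(1)$. Take $\varphi=i$, sum over rounds and apply (5). The gain is $\nu(i)$, and substituting the three first factors gives the first three table entries.

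*Pruning.* Let the preselected tree have $M$ non-root nodes. By (8), every branch is nonempty for large $M$. The decoder then emits exactly what draft selection emits at budget $M$. By (8) and the convergence of root contexts, its mean verified size is $B=(\mathbb EZ+o(1))M$. Substituting $\log M=\log B-\log\mathbb EZ+o(1)$ proves the last entry. ∎

### A.3 Proof of Theorem 2

Here $m=q$. For a finite set $T$ of strings, define
$$
J_c(T)=i(c)+\sum_{u\in T}q(u\mid c)g(cu).
$$
This is nonnegative and nondecreasing in $T$. If $T$ is prefix-closed, then
$$
J_c(T)=\mathbb E\big[S_c(e(T))+i(c\,e(T))\big]. \tag{9}
$$
Indeed, the next increment of $S_n+i(c_n)$ has conditional mean $g(c_n)$, and it is counted exactly when $X_{1:n}\in T$.

Let $J_c^*(b)$ be the maximum of $J_c$ over prefix-closed sets of size at most $b$. Put $\kappa_0=\log H+\rho+\nu(i)$. All limits below are uniform in $c$.

*Step 1: weighted thresholds.* Let $\gamma$ be admissible or equal to $g$, and put
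$$
D_c^\gamma(t)=\{u:q(u\mid c)\gamma(cu)\ge e^{-t}\}.
$$
We claim that
$$
|D_c^\gamma(t)|\sim e^t,\qquad J_c(D_c^\gamma(t))=t+\kappa_0+\Psi(\gamma)+o(1). \tag{10}
$$
The count is Lemma 1 with $z=e^{-y}\mathbf 1\{e^{-y}\le\gamma(c)\}$, whose integral is $\pi(\gamma)=H$. For the constant weight, $D_c^H(t)=D_c(t+\log H)$, so the second claim follows from (6) and (9). In general, $J_c(D_c^\gamma(t))-J_c(D_c^H(t))=Uz(c,t)$ with
$$
z=g(c)\big(\mathbf 1\{e^{-y}\le\gamma(c)\}-\mathbf 1\{e^{-y}\le H\}\big).
$$
This function has compact support when $\gamma>0$. When $\gamma=g$, it satisfies $|z|\le e^{-y}$ for large $y$. Its integral over $y$ is $g\log(\gamma/H)$, so Lemma 1 proves (10).

*Step 2: a price on nodes.* Maximizing over finite prefix-closed sets, including the empty set, define
$$
F(c,t)=\max_T\sum_{u\in T}\big(q(u\mid c)g(cu)-e^{-t}\big).
$$
Strings with $q(u\mid c)<e^{-t}/\max g$ can be discarded. Hence $F$ is locally a maximum of finitely many continuous functions, and it vanishes for all sufficiently negative $t$. Splitting at the root gives
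$$
F(c,t)=\Big(g(c)-e^{-t}+\sum_xq(x\mid c)F(cx,t-\ell(c,x))\Big)_+. \tag{11}
$$
The set $D_c^H(t)$ is feasible, and $D_c^g(t)$ collects exactly the nonnegative terms. By (10),
$$
t+\kappa_0-1+o(1)\le i(c)+F(c,t)\le t+\kappa_0+\Psi(g)-1+o(1). \tag{12}
$$
In particular, the positive part in (11) can be dropped for all large $t$.

Set
$$
f(c,t)=F(c,t)+(i(c)-t)\mathbf 1\{t\ge0\},\qquad z(c,t)=f(c,t)-\sum_xq(x\mid c)f(cx,t-\ell(c,x)).
$$
For large $t$, (11) and (2) give
$$
z=g-e^{-t}+i-Pi-h=-e^{-t}.
$$
The function $z$ is bounded and vanishes for sufficiently negative $t$. It is continuous except where $t=0$ or $t=\ell(c,x)$ for some $x$. Since $f$ also vanishes for sufficiently negative $t$, iterating the definition of $z$ gives $f=Uz$. By Lemma 1, $f$ tends to the constant $H^{-1}\iint z\,dt\,d\pi$.

Call this constant $\kappa-1$, and define $\Delta=\kappa-\kappa_0$. Using (12), we obtain
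$$
i(c)+F(c,t)=t+\kappa-1+o(1),\qquad 0\le\Delta\le\Psi(g). \tag{13}
$$

*Step 3: from prices to budgets.* We show that
$$
J_c^*(b)=\log b+\kappa+o(1). \tag{14}
$$
The upper bound follows from $J_c^*(b)\le i(c)+F(c,\log b)+1$.

For the lower bound, let a maximizer for $F(c,t)$ have $s$ nodes. Using it at $t\pm\eta$ gives
$$
F(c,t+\eta)\ge F(c,t)+se^{-t}(1-e^{-\eta}),\qquad F(c,t-\eta)\ge F(c,t)-se^{-t}(e^\eta-1).
$$
By (13), $se^{-t}$ lies between $\eta/(e^\eta-1)-o(1)$ and $\eta/(1-e^{-\eta})+o(1)$. Since $\eta$ is arbitrary, $se^{-t}\to1$. At $t=\log b-\eta$, the maximizer therefore has at most $b$ nodes for large $b$, and its value of $J_c$ is $t+\kappa+o(1)$. This proves (14).

*Step 4: one round.* For any chosen trie $T$, let $T_x=\{u:xu\in T\}$, so that $\sum_x|T_x|\le B$. Let $c'$ be the next root. Calibration and (9) give
$$
\mathbb E[\sigma+i(c')\mid\text{history},r,T]=\sum_xr(x)\big(\ell(c,x)+J_{cx}(T_x)\big). \tag{15}
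$$
The right side is (3) plus a term that does not depend on $T$. Information selection thus maximizes it.

By (14), for each $\eta>0$ there is $K$ such that $J_c^*(b)\le\log(b+K)+\kappa+\eta$ for all $b\ge0$. Gibbs' inequality gives
$$
\sum_xr(x)\log(|T_x|+K)\le\log(B+K|\mathcal V|)+\sum_xr(x)\log r(x).
$$
Hence (15) is at most
$$
\log B+\kappa+\mathrm{KL}\big(r\,\Vert\,q(\cdot\mid c)\big)+o(1), \tag{16}
$$
uniformly in $r$.

To attain (16), give branch $x$ an optimal set of at most $\lfloor r(x)B\rfloor$ nodes. Equation (14) applies to every branch with $r(x)\ge B^{-1/2}$. The other branches contribute an error of $O(B^{-1/2}\log B)$.

*Step 5: the run.* The divergence in (16) has mean $i(c)$. Every decoder therefore satisfies
$$
\mathbb E[\sigma+i(c')-i(c)\mid\text{history}]\le\log B+\kappa+o(1),
$$
and information selection satisfies this with equality. The bounded terms $i$ telescope over rounds. Equation (5) now proves part 1.

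*Step 6: weighted ranking.* Let $\gamma$ be admissible. The derivation of (8) applies with the count in (10) in place of the count in (6). For large $b_x$, branch $x$ lies between $D_{cx}^\gamma(\log b_x-\eta)$ and $D_{cx}^\gamma(\log b_x+\eta)$. Monotonicity of $J$ and (10) give
$$
J_{cx}(T_x)=\log(r(x)B)+\kappa_0+\Psi(\gamma)+o(1)
$$
whenever $r(x)\ge B^{-1/2}$. The other branches again contribute $O(B^{-1/2}\log B)$. Thus (15) equals (16) with $\kappa_0+\Psi(\gamma)$ in place of $\kappa$, and telescoping proves part 2.

Parts 1 and 2 imply $\Delta\ge\Psi(\gamma)$ for every admissible $\gamma$. With (13), this gives $\Delta=\Psi(g)$ when $g$ is admissible. In general, $\gamma=(1-\delta)H+\delta g$ is admissible for small $\delta>0$, because $q\le e^{-\ell_-}<1$. Concavity of the logarithm gives $\Psi(\gamma)\ge\delta\Psi(g)$. So $\Delta>0$ exactly when $\Psi(g)>0$. By strict Jensen's inequality and the full support of $\pi$, this holds exactly when $g$ is not constant. ∎

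### A.4 Proof of Theorem 3

*Root-draw selection.* We use the subtree comparison behind Theorem 2 of Lee et al. (2026). Let $f_b(j)$ be the stream position reached from position $j$ by traversing the top set of size $b$. A draft round moves from $j$ to $f_{B+1}(j)$. A root-draw round moves to $f_B(j+1)$.

Let $j\le j'$ and $v=X_{j+1:j'}$, which almost surely has positive draft probability. The strings $u$ for which $vu$ lies in a given top set form a top set at position $j'$, possibly empty. It is strictly smaller when $j<j'$. Therefore
$$
f_{B+1}(j)\le f_B(j'+1),\qquad f_B(j+1)\le f_{B+1}(f_{B+1}(j')).
$$
Induction over rounds gives both inequalities.

*Upper bound for root selection.* Write $N=N_{\rm root}$ and $N'=N_{\rm draft}$, and fix $A>\xi>1$. Let $\theta$ be the smallest score kept in a root-selection round. We count three kinds of rounds.

1. **Rounds with $\theta\ge1/A$.** Given the history and root row, such a round accepts at least $B/A$ tokens in expectation. All $N$ rounds together emit at most $n+B\le3BN'$ tokens. The expected number of these rounds is at most $3A\,\mathbb EN'$.

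2. **Rounds with $p(X_1\mid c)<q(X_1\mid c)/\xi$.** This event has conditional probability at most $1/\xi$. The expected number of these rounds is at most $\mathbb EN/\xi$.

3. **All other rounds.** The emitted string lies outside the tree, so its score is at most $\theta<1/A$. Its draft surprisal is therefore at least $\log(A/\xi)$.

Apart from the last round, rounds of the third kind lie within the first $n$ tokens. At most $N'$ of them contain the final token of a draft round. The rest are disjoint substrings of paths accepted by draft selection.

A draft tree has $B$ non-root nodes. By calibration, its accepted path has surprisal above $\log B+y$ with conditional probability at most $e^{-y}$. That surprisal thus has conditional mean at most $\log B+1$. Combining the counts,
$$
(1-1/\xi)\,\mathbb EN\le\left(2+3A+\frac{\log B+1}{\log(A/\xi)}\right)\mathbb EN'.
$$
Taking $\xi=\log\log B$ and $A=\log B/(\log\log B)^2$ proves the upper bound.

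*Lower bound.* Let $k=\lceil\log B\rceil$, and let $d$ be the largest integer with $k+\cdots+k^d\le B$. Then $d\sim\log B/\log\log B$.

The vocabulary has $k$ ordinary tokens, $2(k+2)^d$ escape tokens and one filler. An escape is followed deterministically by $B$ fillers. Call every other position *free*. At a free position, the target row gives probability $1/(k+2)$ to each ordinary token. It gives probability $2/(k+2)$ to one escape, chosen uniformly and independently at each address. Let $q$ be the mean row, and start at a free position.

Root selection keeps the revealed escape and $B-1$ fillers. Each round emits either one ordinary token or an escape with all its fillers. So $N$ is the number of free positions among the first $n$. The expected number of escapes among these positions is $2\,\mathbb EN/(k+2)$.

Under $q$, each escape has probability $(k+2)^{-d-1}$. A draft tree at a free position therefore contains all ordinary strings of length at most $d$. A draft round that starts there and emits no escape emits at least $d+1$ ordinary tokens. A draft round that starts within a filler run completes that run. Each escape thus accounts for at most two other rounds, and
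$$
\mathbb EN'\le1+\left(\frac1{d+1}+\frac4{k+2}\right)\mathbb EN.
$$
Since $d/k\to0$, letting $n\to\infty$ gives the matching lower bound. ∎
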